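# Learning Latent Factors from Chain-Linked Diversified Projections: How Often Can the Loadings Be Renewed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimated factors are useful as regressors only if they match the true factors up to a transformation that stays fixed over time. We ask when this is possible if the loadings form an unknown stationary and reversible process with memory $L$. Such loadings are renewed about $T/L$ times in the sample, and need have no permanent component or observed proxy. We relearn diversified weights as they become stale, and link the resulting estimates by a reflection identity that eliminates the unknown loading dynamics. For two or more factors of strength $\lambda$, the minimax squared error for the factor space is of order

$$\min\Big\{1,\ \frac1\lambda+\frac{N}{\lambda^2L}+\frac{T}{NL}+\frac{TN}{\lambda^2L^3}\Big\},$$

apart from a thin boundary region that arises only for very weak factors. In particular, strong factors can be estimated consistently if and only if the number of renewals is $o(N)$. We also obtain the minimax rate and a rate-optimal window length for factor-augmented forecasts.

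## 1 Introduction

We study the factor model

$$x_t=B_tf_t+u_t,\qquad t=1,\dots,T,\tag{1.1}$$

where only the $N$-vector $x_t$ is observed, $f_t$ contains $r$ factors, and the loadings $B_t=(b_{1t},\dots,b_{Nt})'$ move over time. A forecasting regression or a factor VAR needs estimates $\hat f_t\approx Hf_t$ with the *same* matrix $H$ at every date.

For constant loadings, Fan and Liao (2022) obtain such estimates from diversified projections $W'x_t$. One of their proposals is to learn $W$ on an earlier window, whose loadings need only be correlated with the current ones. This accommodates one change in the loadings.

Suppose instead that the loadings keep changing, say as centered autoregressions with coefficient $\rho=e^{-1/L}$. For weights formed at date $s$, the signal in $W'x_t$ has conditional mean $\rho^{t-s}W'B_sf_t$, so it fades after a few multiples of $L$. New weights restore the signal but bring a new unknown $H$. Principal components fail too. Even with $N=\infty$, white noise and $f_t\equiv1$, they return the leading eigenvector of $(\rho^{|t-s|})$, which approaches half a sine wave as $T/L\to\infty$.

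This paper determines how much instability of this kind can be tolerated. Let $\lambda$ be the order of the eigenvalues of $B_t'B_t$. The answer is governed by

$$\psi=\underbrace{\frac1\lambda+\frac{N}{\lambda^2L}}_{\text{local error}}+\underbrace{\frac TL}_{\text{renewals}}\ \underbrace{\Big(\frac1N+\frac{N}{\lambda^2L^2}\Big)}_{\text{error per renewal}}.\tag{1.2}$$

For $r\ge2$, no estimator of the factor space has worst-case squared error of smaller order than $\min(1,\psi)$. Our estimator attains this order outside the boundary region described in Corollary 2.1. For strong factors the rate is $\min\{1,T/(NL)\}$, with no exceptional region. The loadings may jump, their persistence may differ across units and factors, and no model for their dynamics is fitted.

The construction rests on a reflection identity. Suppose that the weights $W_a$ learned at date $a$ behave like $B_aP_a$ for some unknown invertible $P_a$, and that $\mathbb EB_s'B_t$ depends only on $|t-s|$. If $m$ is midway between $a$ and $\bar a$, then

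$$(W_a'W_m)(W_{\bar a}'W_m)^{-1}\approx P_a'P_{\bar a}'^{-1}.\tag{1.3}$$

The unknown autocovariance cancels. The left side converts the coordinates of date $\bar a$ into those of date $a$, and such links can be multiplied, as in a chained price index.

The difficulty is that the number of links may be almost $N$. A systematic error of order $N^{-1/2}$ per link would then be fatal. We reduce the systematic error to second order, and show that the first-order errors accumulate like a martingale.

The closest earlier work is Bates, Plagborg-Møller, Stock and Watson (2013), who extend Stock and Watson (2002) by asking how much instability principal components can withstand. Their results, and those of Mikkelsen, Hillebrand and Urga (2019) for autoregressive loadings, rely on a constant loading component of full rank. Local principal components (Motta, Hafner and von Sachs, 2011; Su and Wang, 2017) take the loadings to be smooth in $t/T$, and recover factors up to a date-dependent matrix. In that framework, Cheung (2024) studies restrictions that remove the rotation, and Djogbenou (2026) studies window selection. Kelly, Pruitt and Su (2019) track moving loadings through observed characteristics. To our knowledge, neither the threshold for the number of renewals nor the rate (1.2) has been established before. When $L\asymp T$, (1.2) reduces to the singular subspace rate of Cai and Zhang (2018).

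Several ingredients are borrowed. Barigozzi and Cho (2020), like Fan and Liao, learn weights on other time blocks. Holtz-Eakin, Newey and Rosen (1988) estimate ratios of factors with instruments from other dates, and Lyu and Yuan (2025) use lagged products to remove noise bias. We also use local polynomials (Fan and Gijbels, 1996), averaging of a randomized estimator (Breiman, 1996), and the martingale approximation of Gordin (1969). The slowly rotating alternative in our lower bound goes back to Mermin and Wagner (1966). Abbe et al. (2018) use that idea for group synchronization.

Section 2 presents the estimator and the matching bounds. Section 3 treats forecasts, and Section 4 concludes. The appendix contains the proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$. The projection on the column space of $A$ is $\mathsf P_A$, and $F=(f_1,\dots,f_T)'$. We fix $r\ge1$, an integer $p\ge3$ and a bound $\kappa\ge9$. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(r,p,\kappa)$.

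## 2 Factor Estimation Using Chain-Linked Projections

### 2.1 The estimator

Throughout, $L$ is an integer and

$$1\le\lambda\le N,\qquad N^{4/p}\le L\le T/6.$$

The factors are treated as fixed. The units are divided into two known groups whose loadings and errors are independent across groups. From now on, $x_t,B_t,u_t$ refer to the main group and $\tilde x_t$ to the auxiliary group. All assumptions apply to each group.

**Assumption 2.1 (Loadings).** The processes $(b_{it})_{t\le T}$ are independent across $i$ and independent of the errors. In addition:

(i) $\mathbb E\|b_{it}\|^8\le\kappa(\lambda/N)^4$.

(ii) There is a symmetric matrix function $\Gamma$ on $[1/2,4]$, which may differ between the groups, such that

$$\mathbb EB_s'B_t=\lambda\,\Gamma(|t-s|/L)\qquad\text{for }L/2\le|t-s|\le4L.$$

It satisfies $\Gamma\succeq I/\kappa$, and its derivatives of orders $0,\dots,p$ are continuous and bounded by $\kappa$.

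(iii) Let $\mathcal F_{i,t}=\sigma(b_{is}:1\le s\le t)$. There are $d_{ij}\ge0$ with $\sum_{j\ge0}d_{ij}\le\kappa$ such that, for every integer $t_0$ and all dates $s,t,\bar s,\bar t\in[t_0,t_0+10L]$, the matrix $Z=b_{is}b_{it}'-b_{i\bar s}b_{i\bar t}'$ satisfies

$$\|\mathbb E(Z\mid\mathcal F_{i,t_0-jL})-\mathbb EZ\|_4\le d_{ij}\lambda/N.$$

Part (ii) asks for smoothness of the autocovariance away from lag zero, and not of the sample paths. Part (iii) concerns only changes, so permanent and very slow components are allowed.

**Example 2.1.** Let each coordinate of $b_{it}$ be a constant plus an independent stationary Gaussian AR(1) process, with second moment $O(\lambda/N)$ and any coefficient $\rho_{ik}\in[0,1]$. Then $\Gamma$ is a mixture of functions $e^{-zx}$, $z\ge0$, whose derivatives are bounded on $[1/2,4]$ uniformly in $z$. So (ii) holds for every $p$ and a suitable $\kappa$, provided that for each $k$ the units with $\rho_{ik}\ge e^{-1/L}$ carry total variance of order $\lambda$.

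For (iii), put $t_1=t_0-jL$. Each entry of $\mathbb E(b_{is}b_{it}'\mid\mathcal F_{i,t_1})-\mathbb Eb_{is}b_{it}'$ is a sum of three terms $Y\rho^{s-t_1}\bar\rho^{\,t-t_1}$. Here $\rho,\bar\rho\in[0,1]$, and $Y$ does not depend on $(s,t)$ and has $\|Y\|_4=O(\lambda/N)$. The deterministic factor lies between $\theta^{j+10}$ and $\theta^j$, where $\theta=(\rho\bar\rho)^L$. Since $\sum_j(\theta^j-\theta^{j+10})\le10$, part (iii) holds. A similar calculation covers unit-specific breaks, in which $b_{it}$ is redrawn from a fixed law with probability $1-\rho_i$ at each date.

**Remark 2.1.** Stationarity and symmetry in (ii) are identifying conditions. The data are unchanged if $(B_t,f_t)$ is replaced by $(B_tA_t,A_t^{-1}f_t)$. A scalar $A_t$ preserves symmetry. For isotropic loadings, a rotation at constant speed preserves stationarity. So neither condition suffices alone.

Set $\ell=\lceil LN^{-1/p}\rceil$. Divide $(0,T]$ into blocks $(0,\ell],(\ell,2\ell],\dots$, merging any remainder into the last block. Let $\mathcal I(a)$ be the block containing a real number $a$.

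**Algorithm 2.1.**

*Step 1 (Instruments).* For a block $\mathcal I$ with right endpoint $a$, let $\mathcal J=\mathcal I(a-L)$ if $a>L$, and $\mathcal J=\mathcal I(a+L)$ otherwise. Form $M_{\mathcal I}=(\tilde x_s'\tilde x_t)_{s\in\mathcal I,t\in\mathcal J}$. Let $\hat r$ count the singular values of the first block's matrix that exceed $\kappa^{-6}$ times the largest. Let $Q_{\mathcal I}$ be $\sqrt\ell$ times the leading $\hat r$ left singular vectors of $M_{\mathcal I}$, with rows $q_s'$.

*Step 2 (Weights).* An *anchor* is a point $a$ together with a *partner* $a^*$ satisfying $L\le|a-a^*|\le2L$. For $s\in\mathcal I(a)$ put

$$\pi_s=\Big(1,\tfrac{s-a}\ell,\dots,(\tfrac{s-a}\ell)^{p-1}\Big)',\qquad z_s=\pi_s\otimes q_s,\qquad \hat\phi_s=\frac1\ell\sum_{t\in\mathcal I(a^*)}q_t\,x_t'x_s.$$

With $S=(I_{\hat r},0,\dots,0)'$, define

$$V_a=\frac1\ell\sum_{s\in\mathcal I(a)}x_sz_s',\qquad K_a=\frac1\ell\sum_{s\in\mathcal I(a)}(\pi_s\otimes\hat\phi_s)z_s',\qquad W_a=V_aK_a^{-1}S.$$

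*Step 3 (A random path to date $t$).* All lags below are independent and uniform on $\{L,\dots,2L\}$.

- Draw a lag $h$. Start from $t-h$ if $t>2L$, and from $t+h$ otherwise.
- While the current point exceeds $4L$, move back by twice a new lag.
- Label the visited points $a_1<\dots<a_n$. Set $a_0=6L$ and $m_k=(a_{k-1}+a_k)/2$.
- Give $a_0$ the partner $5L$. Give every other $a_k$, and every $m_k$, a partner one new lag away. The partner lies backward if the point exceeds $2L$, and forward otherwise.

Write $\omega$ for these draws.

*Step 4 (Linking).* Compute

$$G_k=(W_{a_{k-1}}'W_{m_k})(W_{a_k}'W_{m_k})^{-1},\qquad \hat f_t(\omega)=\operatorname{clip}\big(G_1\cdots G_nW_{a_n}'x_t\big).$$

Here clip is the projection on the ball of radius $\kappa^4$, and $\hat f_t(\omega)=0$ if an inverse does not exist. The estimator is $\hat f_t=\mathbb E_\omega\hat f_t(\omega)$.

In Step 2, $\hat\phi_s$ is an ordinary diversified factor. It estimates $f_s$ up to a matrix that varies smoothly with $s$. The weight $W_a$ is the intercept of a local polynomial instrumental variable regression of $x_s$ on $\hat\phi_s$, which removes the effect of that variation up to $O(1/N)$. Each anchor uses only about $\ell$ dates. Averaging over paths recovers the information in the others.

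### 2.2 Estimating the factor space

**Assumption 2.2 (Factors).** $\|f_t\|\le\kappa$, and $|\mathcal I|^{-1}\sum_{t\in\mathcal I}f_tf_t'\succeq I/\kappa$ for every interval $\mathcal I$ of at least $\sqrt L$ dates.

**Assumption 2.3 (Weak dependence).** $u_t=\sum_{0\le j<L/2}A_{t,j}e_{t-j}$ for deterministic matrices $A_{t,j}$. The entries of the vectors $e_t$ are independent and centered, with sub-Gaussian norm at most $\kappa$. The linear map from $(e_t)_t$ to $(u_t)_{t\le T}$ has operator norm at most $\kappa$.

The errors may thus be heteroskedastic, nonstationary, serially correlated, and cross-sectionally dependent within each group. For $j\in\{\ell,L\}$ define

$$\varepsilon_j^2=\frac1\lambda+\frac N{\lambda^2j},\qquad\delta_j^2=\frac1N+\frac N{\lambda^2j^2},\qquad\psi_j=\varepsilon_j^2+\frac TL\delta_j^2.$$

Then $\psi_L=\psi$, and

$$\psi_\ell\le N^{2/p}\psi\ \text{ always},\qquad\psi_\ell\le2\psi\ \text{ if }\lambda L\ge N^{1+1/p}.\tag{2.1}$$

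**Theorem 2.1.** *Suppose Assumptions 2.1–2.3 hold. There are an event $\mathcal E$ and an $r\times r$ matrix $H$, both determined by the auxiliary group, with the following properties. We have $\mathbb P(\mathcal E^c)\le C(\psi+\psi_\ell^2)$. On $\mathcal E$, $\hat r=r$ and $\|H\|+\|H^{-1}\|\le C$. Moreover,*

$$\max_{t\le T}\ \mathbb E\big[1_{\mathcal E}\|\hat f_t-Hf_t\|^2\big]\le C(\psi+\psi_\ell^2),\qquad \mathbb E\|\mathsf P_{\hat F}-\mathsf P_F\|^2\le C(\psi+\psi_\ell^2).$$

The average over $\omega$ need not be computed exactly. The theorem still holds if one averages over all $L+1$ values of $h$, drawing one path independently for each.

### 2.3 The limit on loading renewal

Let $\mathcal R=\inf_{\hat F}\sup\mathbb E\|\mathsf P_{\hat F}-\mathsf P_F\|^2$. The infimum is over all estimators. The supremum is over models satisfying Assumptions 2.1–2.3, with groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$.

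**Theorem 2.2.** *Let $r\ge2$, $\kappa\ge\kappa_0(r,p)$ and $N\ge N_0(r,p,\kappa)$. Then $\mathcal R\ge c\min(1,\psi)$. This remains true if the errors are independent standard normal and the loadings are Gaussian AR(1) processes with known parameters.*

Together with (2.1), the two theorems give our main conclusion.

**Corollary 2.1.** *Under the conditions of Theorem 2.2:*

*(i) If $\lambda L\ge N^{1+1/p}$, then*

$$\mathcal R\asymp\min\Big\{1,\ \frac1\lambda+\frac T{NL}\Big\}.$$

*In this regime, uniformly consistent estimation is possible if and only if $\lambda\to\infty$ and $T/L=o(N)$.*

*(ii) For any strength, $\mathcal R\asymp\min(1,\psi)$ whenever $\psi\notin(N^{-4/p},1)$.*

Part (i) includes strong factors. To read part (ii), take $\lambda=N^\alpha$, $L\asymp N^\theta$ with $\theta>0$, and $T/L\asymp N^\tau$. Let $p$ be large enough for these exponents, as Example 2.1 permits. Then the rate is exactly $\min(1,\psi)$, and consistency is possible if and only if

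$$\alpha>0,\qquad2\alpha+\theta>1,\qquad\tau<\min\{1,\ 2\alpha+2\theta-1\}.$$

The first two inequalities say that the factors can be learned within one memory span. If only the third fails, each span can be estimated, but no method can put all the spans into common coordinates.

### 2.4 Summary of advantages and limitations

1. The estimator needs no external weights and no knowledge of $r$, $\lambda$ or $\Gamma$. Its inputs are $L$, $p$, $\kappa$ and the two groups.
2. Instability can be costless. If $\lambda L\ge N^{1+1/p}$ and $T/L\le N/\lambda$, the rate is $1/\lambda$, as if all loadings were observed.
3. The theory requires factors of comparable strength and polynomially growing $L$. Random-walk loadings are not covered.
4. Optimality is left open when both $\lambda L<N^{1+1/p}$ and $N^{-4/p}<\psi<1$. We also do not claim that the accumulated error is necessary when $r=1$.

## 3 Application to Forecasts

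Suppose we also observe

$$y_{t+1}=\beta'f_t+v_{t+1},\qquad t\le T-1,$$

with $\|\beta\|\le\kappa$. The $v_t$ are independent of each other and of the panel, with mean zero and variance at most $\kappa$. The risk of a forecast $\hat y$ is $\mathbb E\min\{1,(\hat y-\beta'f_T)^2\}$.

A longer window gives more observations on $\beta$ but more linking error. That error grows at the rate per period

$$D=\frac{\delta_L^2}L=\frac1{NL}+\frac N{\lambda^2L^3}.$$

Apply Algorithm 2.1 to the last $T_*=\min\{T,\max(6L,\lceil D^{-1/2}\rceil)\}$ dates. Regress $y_{t+1}$ on $\hat f_t$ within this window, and set $\hat y=\hat\beta'\hat f_T$. Put

$$\varphi=\frac1\lambda+\frac N{\lambda^2L}+\frac1T+\sqrt D.$$

**Theorem 3.1.** *Under Assumptions 2.1–2.3, the risk of $\hat y$ is at most $C(\varphi+N^{4/p}\varphi^2)$. It is at most $C\varphi$ if $\lambda L\ge N^{1+1/p}$. Under the conditions of Theorem 2.2, every forecast has worst-case risk at least $c\min(1,\varphi)$.*

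For strong factors the minimax risk is therefore of order

$$\frac1N+\frac1T+\frac1{\sqrt{NL}}.$$

If also $L\ll N$ and $T\ge\sqrt{NL}$, our window has length of order $\sqrt{NL}$. This is much longer than the memory of the loadings. Forecasts remain consistent for arbitrarily large $T$, even when the full factor path cannot be estimated.

## 4 Conclusion

Factors can be learned in fixed coordinates even when no part of the loadings is fixed. Each renewal of stationary, reversible loadings costs a squared error of order $1/N+N/(\lambda^2L^2)$, and these costs add up. Chain-linked diversified projections attain the resulting minimax rate.

## Appendix A: Technical Proofs

We use two standard inequalities.

- *Burkholder.* Martingale differences $\mu_k$ of fixed dimension satisfy $\|\sum_k\mu_k\|_4^2\le C\sum_k\|\mu_k\|_4^2$. This includes independent centered terms.
- *Hanson–Wright* (Rudelson and Vershynin, 2013). If $e$ has independent centered entries with sub-Gaussian norm at most $\kappa$, then
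$$\mathbb P(|e'Ae-\mathbb Ee'Ae|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,\ x/\|A\|)\}.$$
In particular, $\|e'Ae-\mathbb Ee'Ae\|_4\le C\|A\|_F$.

Theorem 2.1 is trivial, with $\mathcal E=\emptyset$, if $\psi_\ell$ exceeds a positive constant. In Sections A.1 and A.2 we therefore assume $\psi_\ell\le c_0$ for a small $c_0$. Then $N$ is large, and $\ell/L$ and $\sqrt L/\ell$ are small. The definitions give

$$(\ell/L)^p\le C/N,\qquad(L/\ell)^3\le\min(N,\ell),\qquad\delta_\ell^2\le\psi,\qquad\frac1{\lambda j}\le\delta_j^2.\tag{A.1}$$

Every inner product $x_s'x_t$ used by the algorithm has lag in $[L/2,4L]$. At such lags $u_s$ and $u_t$ are independent, so

$$\mathbb Ex_s'x_t=\lambda f_s'\Gamma(|t-s|/L)f_t.\tag{A.2}$$

### A.1 A key proposition for a single path

We begin with four lemmas. For a deterministic array $\gamma=(\gamma_{st})$ supported on lags in $[L/2,4L]$, write

$$\mathcal L(\gamma)=\frac1\lambda\sum_{s,t}\gamma_{st}(x_s'x_t-\mathbb Ex_s'x_t)=\mathcal L^b(\gamma)+\mathcal L^u(\gamma).$$

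Here $\mathcal L^b(\gamma)=\lambda^{-1}\sum\gamma_{st}f_s'(B_s'B_t-\mathbb EB_s'B_t)f_t$, and $\mathcal L^u$ collects the terms involving errors. Let $|\gamma|_1$ and $|\gamma|_2$ be the entrywise norms.

**Lemma A.1.** *We have $\|\mathcal L^b(\gamma)\|_4\le C|\gamma|_1/\sqrt N$ and*

$$\|\mathcal L^u(\gamma)\|_4^2\le\frac{CN}{\lambda^2}|\gamma|_2^2+\frac C\lambda\Big\{\sum_s\Big(\sum_t|\gamma_{st}|\Big)^2+\sum_t\Big(\sum_s|\gamma_{st}|\Big)^2\Big\}.$$

*Proof.* Independence across units gives $\|B_s'B_t-\mathbb EB_s'B_t\|_4\le C\lambda/\sqrt N$, which proves the first bound.

The sum $\sum\gamma_{st}u_s'u_t$ is a centered quadratic form in the shocks, with Frobenius norm at most $C\sqrt N|\gamma|_2$. Hanson–Wright bounds its $L^4$ norm. Next put $\chi_s=B_sf_s$, so that $\|\chi_s\|_4^2\le C\lambda$. Given the loadings, $\sum\gamma_{st}\chi_s'u_t$ is sub-Gaussian with variance proxy $C\sum_t\|\sum_s\gamma_{st}\chi_s\|^2$. By Minkowski's inequality, its squared $L^4$ norm is at most $C\lambda\sum_t(\sum_s|\gamma_{st}|)^2$. The other cross term is symmetric. ∎

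**Lemma A.2.** *Fix a small $\eta>0$. If $c_0$ is small enough, there is an event $\mathcal E$, determined by the auxiliary group, with $\mathbb P(\mathcal E^c)\le C_\eta\psi$. On $\mathcal E$ we have $\hat r=r$, and every block satisfies*

$$\|Q_{\mathcal I}-F_{\mathcal I}R_{\mathcal I}\|\le C\eta\sqrt\ell$$

*for some $R_{\mathcal I}$ with $\|R_{\mathcal I}\|+\|R_{\mathcal I}^{-1}\|\le C$. Here $F_{\mathcal I}$ has rows $f_s'$, $s\in\mathcal I$.*

*Proof.* All quantities in this proof refer to the auxiliary group. Let $M^0=\lambda F_{\mathcal I}\Gamma(1)F_{\mathcal J}'$. We claim that

$$\mathbb P(\|M_{\mathcal I}-M^0\|>\eta\lambda\ell)\le C_\eta\delta_\ell^4.\tag{A.3}$$

First, $\|\mathbb EM_{\mathcal I}-M^0\|\le C\lambda\ell^2/L$. The Frobenius norm of the centered loading part has $L^4$ norm at most $C\lambda\ell/\sqrt N$. The same bound holds for the centered version of $\sum_{s\in\mathcal I\cup\mathcal J}\|\chi_s\|^2$. So, outside probability $C_\eta/N^2$, the loading part has norm at most $\eta\lambda\ell/4$ and this sum is at most $C\lambda\ell$.

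Condition on such loadings, and fix two unit vectors. By the sub-Gaussian and Hanson–Wright bounds, the corresponding bilinear form of the error part exceeds $\eta\lambda\ell/4$ in absolute value with probability at most

$$6\exp\{-c_\eta\min(\lambda\ell,\lambda^2\ell^2/N)\}\le6\exp(-c_\eta\ell/\varepsilon_\ell^2).$$

The operator norm is at most twice the maximum over two $1/4$-nets, which contain at most $9^{4\ell}$ pairs. For small $c_0$, the union bound is at most $6\exp\{-c_\eta\ell/(2\varepsilon_\ell^2)\}\le C_\eta(\varepsilon_\ell^2/\ell)^2\le C_\eta\delta_\ell^4$. This proves (A.3).

Let $\mathcal E$ be the event that $\|M_{\mathcal I}-M^0\|\le\eta\lambda\ell$ for all blocks. We have $\delta_\ell^2\le(L/\ell)^2\delta_L^2$ and $\delta_\ell^2\le1/N+1/\ell$. Hence, by (A.1),

$$\mathbb P(\mathcal E^c)\le C_\eta\frac TL\delta_L^2\,(L/\ell)^3\Big(\frac1N+\frac1\ell\Big)\le C_\eta\psi.$$

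The $r$ nonzero singular values of $M^0$ lie in $[\kappa^{-2}\lambda\ell,\,2\kappa^3\lambda\ell]$. Weyl's inequality gives $\hat r=r$ on $\mathcal E$. If $\hat V$ and $\hat\Sigma$ hold the leading right singular vectors and singular values, then

$$Q_{\mathcal I}=\sqrt\ell\,M_{\mathcal I}\hat V\hat\Sigma^{-1}=\sqrt\ell\,M^0\hat V\hat\Sigma^{-1}+O(\eta\sqrt\ell).$$

The main term has the form $F_{\mathcal I}R_{\mathcal I}$. The bounds on $R_{\mathcal I}$ follow from $Q_{\mathcal I}'Q_{\mathcal I}=\ell I$ and Assumption 2.2. ∎

Until the end of Section A.2, we condition on an auxiliary sample in $\mathcal E$. The *population value at $\Gamma$* of a statistic is obtained by replacing each $x_s'x_t$ with the right side of (A.2). For an anchor $a$ and real $s\in\mathcal I(a)$, define

$$A_a(s)=\frac1\ell\sum_{t\in\mathcal I(a^*)}q_tf_t'\,\Gamma(|s-t|/L),\qquad P_a=A_a(a)^{-1}.$$

**Lemma A.3.** *For a sufficiently small $\eta$, fixed from now on, the following holds for every $\Gamma$ obeying the bounds of Assumption 2.1(ii) with $2\kappa$ in place of $\kappa$. The matrix $P_a$ and the population value of $K_a/\lambda$ are bounded and have bounded inverses. For the anchors and dates paired in the algorithm, the population values satisfy*

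$$\lambda W_a'W_m=P_a'\Gamma(|a-m|/L)P_m+O(1/N),$$

$$W_a'x_t=P_a'\Gamma(|a-t|/L)f_t+O(1/N).$$

*For the true $\Gamma$, $\|P_a\|\le2\kappa^{3/2}$.*

*Proof.* With $\mathcal J=\mathcal I(a^*)$,

$$A_a(s)=\ell^{-1}Q_{\mathcal J}'F_{\mathcal J}\,\Gamma(|a-a^*|/L)+O(\ell/L).$$

By Lemma A.2, the smallest singular value of $\ell^{-1}Q_{\mathcal J}'F_{\mathcal J}$ is at least $(1-C\eta)\kappa^{-1/2}$. This proves the claims about $P_a$. It also shows that the $j$th derivatives of $A_a$ and $A_a^{-1}$ are $O(L^{-j})$ for $j\le p$.

The population value of $\hat\phi_s$ is $\lambda A_a(s)f_s$. Hence that of $K_a/\lambda$ is

$$\bar K_a=(I_p\otimes A_a(a))\,\Omega\,(I_p\otimes R_{\mathcal I(a)})+O(\eta+\ell/L),$$

where $\Omega=\ell^{-1}\sum_{s\in\mathcal I(a)}(\pi_s\otimes f_s)(\pi_s\otimes f_s)'$.

To see that $\Omega\succeq cI$, let $g$ be a vector polynomial of degree less than $p$ in $\sigma=(s-a)/\ell$, with coefficient vector of norm one. Split the block into intervals containing between $\sqrt L$ and $3\sqrt L$ dates. On each interval, $g$ is constant up to $O(\sqrt L/\ell)$. Assumption 2.2 gives

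$$\frac1\ell\sum_s(g'f_s)^2\ge\frac1\kappa\int\|g(\sigma)\|^2d\sigma-O(\sqrt L/\ell).$$

The integral runs over a subinterval of $[-2,2]$ of length at least one, so it is bounded below. Thus $\Omega\succeq cI$ and $\|\bar K_a^{-1}\|\le C$.

Put $w_s'=z_s'\bar K_a^{-1}S$. Then $\ell^{-1}\sum_s\|w_s\|\le C$. The identity $\bar K_a\bar K_a^{-1}S=S$ reads

$$\frac1\ell\sum_s\Big(\frac{s-a}\ell\Big)^jA_a(s)f_sw_s'=1\{j=0\}\,I,\qquad0\le j<p.$$

Let $g(s)$ now be a matrix function whose $j$th derivative is $O(L^{-j})$ for $j\le p$. A Taylor expansion of $gA_a^{-1}$ around $a$ gives

$$\frac1\ell\sum_sg(s)f_sw_s'=g(a)P_a+O\big((\ell/L)^p\big).\tag{A.4}$$

The population value of $W_a'x_t$ is $\ell^{-1}\sum_sw_sf_s'\Gamma(|s-t|/L)f_t$. That of $\lambda W_a'W_m$ is the corresponding double sum. Apply (A.4) to each sum, using the symmetry of $\Gamma$ and (A.1). ∎

**Lemma A.4.** *Let $Z_2,\dots,Z_n$ be adapted $r\times r$ random matrices with $\|Z_k-I\|\le1$ and*

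$$Z_k-I=\mu_k+g_k-g_{k-1}+R_k,$$

*where the $\mu_k$ are martingale differences. Suppose that $\|Z_k-I\|_4$, $\|\mu_k\|_4$ and $\|g_k\|_4$ are at most $\delta$, and $\|R_k\|_2\le\delta^2$. Put $Y=Z_2\cdots Z_n-I$. There is an event $\mathcal H$ on which $\|Y\|\le1$, such that*

$$\mathbb P(\mathcal H^c)+\|1_{\mathcal H}Y\|_4^4+\Big\|1_{\mathcal H}\Big(Y-\sum_k(Z_k-I)\Big)\Big\|_2^2\le C(n\delta^2)^2.$$

*Proof.* Let $\Pi_1=I$ and $\Pi_k=Z_2\cdots Z_k$. Let $\tau$ be the first $k$ with $\|\Pi_k-I\|>1$, and put $Y_k=\Pi_{k\wedge\tau}-I$. Then $\|Y_k\|\le5$. With $j=k\wedge\tau$, summation by parts gives

$$Y_k=\Big[\sum_{i=2}^j\Pi_{i-1}\mu_i+\Pi_jg_j-g_1\Big]+\Big[\sum_{i=2}^j\Pi_{i-1}\{R_i-(Z_i-I)g_i\}\Big].$$

Call the two brackets $U_1$ and $U_2$. Burkholder's inequality, together with the bound $n^{1/4}\delta$ on the $L^4$ norm of $\max_i\|g_i\|$, gives $\|U_1\|_4\le C\sqrt n\,\delta$. Also $\|U_2\|_2\le Cn\delta^2$.

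Since $\|Y_k\|\le5$, we have $\|Y_k\|^4\le16\|U_1\|^4+100\|U_2\|^2$. So $\|Y_k\|_4^4\le C(n\delta^2)^2$. Take $\mathcal H=\{\tau>n\}$. Off this event $\|Y_n\|>1$, which gives the first two bounds.

On $\mathcal H$, the difference $Y-\sum_k(Z_k-I)$ equals

$$\sum_kY_{k-1}(Z_k-I)=\sum_kY_{k-1}\mu_k+Y_ng_n-\sum_k(Y_k-Y_{k-1})g_k+\sum_kY_{k-1}R_k.$$

Each term on the right has $L^2$ norm $O(n\delta^2)$. For the first, use orthogonality and Hölder's inequality. For the third, use $\|Y_k-Y_{k-1}\|\le2\|Z_k-I\|$. ∎

Write $P_k=P_{a_k}$. Link $k$ *uses* five pairs of blocks. They are the pairs containing $(a_{k-1},m_k)$ and $(a_k,m_k)$, and those containing each of the three anchors and its partner.

**Proposition A.1.** *Fix $t$ and $\omega$, and let $f^*=P_0'\Gamma(h/L)f_t$. There are random vectors $\zeta$ and $\xi$ such that*

$$\|\hat f_t(\omega)-f^*-\zeta-\xi\|_2\le C(\delta_\ell+\psi_\ell),\qquad\|\zeta+\xi\|_4^2\le C\psi_\ell.$$

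*They have the following form.*

*(i) Each coordinate of $\zeta$ is $\mathcal L(\gamma)$, with $\gamma$ supported on $\mathcal I(a_n)\times\{t\}$ and $|\gamma|_2\le C/\sqrt\ell$.*

*(ii) Each coordinate of $\xi$ is $\mathcal L(\gamma)$, where $\gamma$ is a sum of one array for each use of a block pair by links $2,\dots,n$. Each array is supported on that pair and has $|\cdot|_2\le C/\ell$. Moreover, $\|\mathcal L^b(\gamma)\|_2^2\le CT/(NL)$.*

*Proof.* Note that $n\le T/L$, so $n\delta_\ell^2\le\psi_\ell$.

*Step 1. Linearize the links.* The link $G_k$ is a rational function of three matrices $K_a/\lambda$ and two matrices $V_a'V_m/\lambda$. Let $\Delta_k$ collect their centered entries. Each entry is $\mathcal L(\gamma)$ for an array on one block pair with $|\gamma|_2\le C/\ell$. Lemma A.1 and (A.1) give $\|\Delta_k\|_4\le C\delta_\ell$.

Write

$$P_{k-1}'^{-1}G_kP_k'=\Psi_k(\Delta_k).$$

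Because $m_k$ is equidistant from $a_{k-1}$ and $a_k$, Lemma A.3 gives $\Psi_k(0)=I+O(1/N)$. All matrices inverted in $\Psi_k$ have bounded inverses at zero. Hence, on a ball $\|\Delta\|\le c_1$, the function $\Psi_k$ has bounded first and second derivatives and satisfies $\|\Psi_k-I\|\le1$.

Set $Z_k=\Psi_k(\Delta_k)$ on this ball, and $Z_k=I$ otherwise. Let $\dot\Psi_k$ be the derivative at zero, and put $\xi_k=\dot\Psi_k\Delta_k$. In both cases,

$$\|Z_k-I-\xi_k\|\le C(\|\Delta_k\|^2+1/N),\qquad\|Z_k-I\|\le C(\|\Delta_k\|+1/N).\tag{A.5}$$

*Step 2. Persistent errors telescope.* For a symmetric matrix $E$, let $\Delta_k^E$ be the change in the five population matrices when $\Gamma$ is replaced by $\Gamma+E$. It is linear in $E$. Let $P_k(E)$ be the corresponding version of $P_k$. For small $E$,

$$P_k'^{-1}P_k(E)'=I+\Theta_k(E)+O(\|E\|^2),$$

where $\Theta_k$ is a bounded linear map. Applying Lemma A.3 to $\Gamma+E$ gives

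$$\Psi_k(\Delta_k^E)=I+\Theta_{k-1}(E)-\Theta_k(E)+O(\|E\|^2+1/N).$$

So the linear map $E\mapsto\dot\Psi_k\Delta_k^E-\Theta_{k-1}(E)+\Theta_k(E)$ is $O(1/N)$ on the sphere $\|E\|=N^{-1/2}$. By linearity it is $O(N^{-1/2}\|E\|)$ for every symmetric $E$.

Take $E_k=\lambda^{-1}(B_{a_k}'B_{a_k}-\mathbb EB_{a_k}'B_{a_k})$, which has $\|E_k\|_4\le CN^{-1/2}$. For $k\ge2$ we obtain

$$\xi_k=\xi_k^\circ+\Theta_{k-1}(E_{k-1})-\Theta_k(E_k)+O(N^{-1/2}\|E_k\|),\tag{A.6}$$

where

$$\xi_k^\circ=\dot\Psi_k(\Delta_k-\Delta_k^{E_k})+\Theta_{k-1}(E_k-E_{k-1}).$$

*Step 3. Martingale approximation.* Let $\mathcal A_k$ be generated by the loadings and shocks up to date $a_k+3L$. The variable $\xi_j^\circ$ is $\mathcal A_j$-measurable and involves only dates in $[t_0,t_0+10L]$, with $t_0=a_{j-1}-3L$.

Its loading part is a sum over units. The term for unit $i$ is $\lambda^{-1}$ times a linear combination of entries of the centered differences in Assumption 2.1(iii). The coefficients have bounded absolute sum.

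If $j\ge k+8$, then $a_k+3L\le t_0-(j-k)L$. Given $\mathcal A_k$, the error part of $\xi_j^\circ$ then has mean zero. The conditional mean of the term for unit $i$ has $L^4$ norm at most $Cd_{i,j-k}/N$.

Sum these conditional means first over $j$. The results are independent and centered across $i$, so their total has $L^4$ norm at most $C/\sqrt N$. Adding the at most seven remaining values of $j$ gives

$$\|U_k\|_4\le C\delta_\ell,\qquad U_k:=\sum_{j=k+1}^n\mathbb E(\xi_j^\circ\mid\mathcal A_k).$$

The variables $\mu_k=\xi_k^\circ+U_k-U_{k-1}$ are martingale differences. With $g_k=-U_k-\Theta_k(E_k)$, equation (A.6) becomes

$$\xi_k=\mu_k+g_k-g_{k-1}+R_k^\circ,\qquad\|\mu_k\|_4+\|g_k\|_4\le C\delta_\ell,\qquad\|R_k^\circ\|_4\le C/N.\tag{A.7}$$

Burkholder's inequality yields $\|\sum_{k\ge2}\xi_k\|_4^2\le Cn\delta_\ell^2$. The same argument applies to the loading parts alone, with $N^{-1/2}$ in place of $\delta_\ell$, and gives the bound $Cn/N$. Hence

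$$\xi=P_0'\Big(\sum_{k\ge2}\xi_k\Big)\Gamma(h/L)f_t$$

satisfies (ii), and $\|\xi\|_4^2\le C\psi_\ell$.

*Step 4. Multiply the links.* By (A.5) and (A.7), Lemma A.4 applies with $\delta=C\delta_\ell$. Let $\mathcal G$ be the intersection of $\mathcal H$ with $\{\max_{k\le n}\|\Delta_k\|\le c_1\}$. Then $\mathbb P(\mathcal G^c)\le C\psi_\ell^2$.

Put

$$\zeta^\circ=\lambda^{-1}(V_{a_n}'x_t-\mathbb EV_{a_n}'x_t),\qquad\zeta=P_0'P_n'^{-1}S'\bar K_{a_n}'^{-1}\zeta^\circ.$$

This $\zeta$ satisfies (i), and Lemma A.1 gives $\|\zeta^\circ\|_4\le C\varepsilon_\ell$.

On $\mathcal G$, the estimator before clipping equals $P_0'Z_1(I+Y)P_n'^{-1}W_{a_n}'x_t$. By Lemma A.3, this is

$$f^*+\zeta+P_0'Y\Gamma(h/L)f_t+O\Big(\|Y\|\|\zeta^\circ\|+\big(\|\Delta_1\|+\|\Delta_n\|+N^{-1}\big)\big(1+\|\zeta^\circ\|\big)\Big).$$

Lemma A.4, (A.5) and Hölder's inequality show that its distance from $f^*+\zeta+\xi$, restricted to $\mathcal G$, has $L^2$ norm at most $C(\delta_\ell+\psi_\ell)$.

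Finally, $\|f^*\|\le2\kappa^{7/2}\le\kappa^4-1$. So clipping moves $f^*+\zeta+\xi$ only if $\|\zeta+\xi\|>1$, and then by at most $\|\zeta+\xi\|^2$. Since clipping is bounded and 1-Lipschitz, the proposition follows. ∎

### A.2 Proof of Theorem 2.1

Set

$$H=P_0'\,\frac1{L+1}\sum_{h=L}^{2L}\Gamma(h/L).$$

This matrix does not depend on $t$, and both it and its inverse are bounded. Averaging Proposition A.1 over $\omega$ gives

$$\|\hat f_t-Hf_t\|_2\le\|\mathbb E_\omega\zeta\|_2+\|\mathbb E_\omega\xi\|_2+C(\delta_\ell+\psi_\ell).\tag{A.8}$$

*The term $\zeta$.* The point $a_n$ falls in one of $O(L/\ell)$ blocks, each with probability $O(\ell/L)$. The averaged array $\bar\gamma$ therefore has $|\bar\gamma|_2^2\le C/L$ and $|\bar\gamma|_1\le C$. Lemma A.1 gives $\|\mathbb E_\omega\zeta\|_2^2\le C\varepsilon_L^2$.

*The term $\xi$.* We first show that links $2,\dots,n$ use any given block pair at most $C(\ell/L)^2$ times in expectation.

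A backward step lands in a given block with conditional probability $O(\ell/L)$. It can do so only from an interval of length at most $2L+2\ell$, which the path visits at most twice. So the expected number of points $a_k$, $k\ge1$, in the block is $O(\ell/L)$. The same holds for the midpoints $m_k$, $k\ge2$.

Given an anchor, its partner falls in a given block with probability $O(\ell/L)$. The same is true of the midpoint of the backward step from that anchor. Finally, specifying the blocks of $a_{k-1}$ and $m_k$ confines $a_k=2m_k-a_{k-1}$ to $O(1)$ blocks. These observations cover all five kinds of pairs.

The averaged array $\bar\gamma$ thus has norm at most $C\ell/L^2$ on each of $O(TL/\ell^2)$ block pairs. Hence $|\bar\gamma|_2^2\le CT/L^3$. Its rows and columns have $O(L)$ nonzero entries, so Lemma A.1 and (A.1) give

$$\|\mathcal L^u(\bar\gamma)\|_2^2\le C\Big(\frac N{\lambda^2}+\frac L\lambda\Big)\frac T{L^3}\le C\frac TL\delta_L^2.$$

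Proposition A.1(ii) and Jensen's inequality give $\|\mathcal L^b(\bar\gamma)\|_2^2\le CT/(NL)$.

Substituting in (A.8), and using $\delta_\ell^2\le\psi$, proves the bound for $\hat f_t$. On $\mathcal E$, the smallest singular value of $FH'$ is at least $c\sqrt T$. Hence $\|\mathsf P_{\hat F}-\mathsf P_F\|\le C\|\hat F-FH'\|_F/\sqrt T$. Off $\mathcal E$ the loss is at most one, and Lemma A.2 completes the proof.

If one path is drawn for each $h$, Proposition A.1 bounds the added variance by $C\psi_\ell/L\le C\psi$. ∎

### A.3 Proof of Theorem 2.2

In this section $x_t$ contains all $N$ units. Let the errors be independent standard normal. Let the $b_{it}$ be independent centered stationary Gaussian AR(1) processes, with coefficient $\rho=e^{-1/L}$ and covariance $\nu I$, where $\nu=\lambda/N$. By Example 2.1, Assumptions 2.1 and 2.3 hold for large $\kappa$.

Let $\iota_1,\dots,\iota_r$ be the standard basis. Let $f_t^0$ cycle through $\sqrt r\,\iota_1,\dots,\sqrt r\,\iota_r$, with $f_T^0=\sqrt r\,\iota_1$. For large $N$, every path with $\max_t\|f_t-f_t^0\|\le1/4$ satisfies Assumption 2.2. All paths below have this property.

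Write $\mathrm{KL}(f,g)$ for the Kullback–Leibler divergence between the laws of the panel under factor paths $f$ and $g$. Let $\mathsf O(\theta)$ be the rotation by $\theta$ in the plane of $\iota_1$ and $\iota_2$.

**Lemma A.5.** *For such paths:*

*(i) $\mathrm{KL}(f,g)\le C\varepsilon_L^{-2}\sum_t\|f_t-g_t\|^2$.*

*(ii) If $g_t=\mathsf O(\theta_t)f_t$, then $\mathrm{KL}(f,g)\le CD^{-1}\sum_{t\ge2}(\theta_t-\theta_{t-1})^2$.*

*Proof.* The units are independent $N(0,\Sigma_f)$ vectors, with $\Sigma_f=I+\nu(\rho^{|t-s|}f_s'f_t)_{s,t}\succeq I$. Bounding the divergence by its symmetrized version,

$$\mathrm{KL}(f,g)\le\frac N2\operatorname{tr}\{(\Sigma_f^{-1}-\Sigma_g^{-1})(\Sigma_g-\Sigma_f)\}\le\frac{\lambda^2}{2N}\sum_{s,t}\rho^{2|t-s|}(f_s'f_t-g_s'g_t)^2.\tag{A.9}$$

This is at most $C(\lambda^2L/N)\sum_t\|f_t-g_t\|^2$. Revealing the loadings gives the alternative bound $(\lambda/2)\sum_t\|f_t-g_t\|^2$. The smaller of the two proves (i).

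For (ii), put $\mathcal D=\sum_t(\theta_t-\theta_{t-1})^2$. We have $|f_s'f_t-g_s'g_t|\le C|\theta_t-\theta_s|$ and $\sum_t(\theta_{t+j}-\theta_t)^2\le j^2\mathcal D$. So (A.9) is at most $C\lambda^2L^3\mathcal D/N$.

Alternatively, the panel under $g$ is the panel with factors $f$ and loadings $\mathsf O(\theta_t)'b_{it}$. These loadings form a Gaussian autoregression with coefficient $\rho\,\mathsf O(\theta_{t-1}-\theta_t)$. Their initial law and their innovation covariance $\nu(1-\rho^2)I$ are unchanged. Data processing and the chain rule give

$$\mathrm{KL}(f,g)\le\frac{N\rho^2}{2(1-\rho^2)}\sum_t\|\mathsf O(\theta_{t-1}-\theta_t)-I\|_F^2\le\frac{NL}2\mathcal D.$$

The smaller of the two bounds proves (ii). ∎

We use the testing bounds in Tsybakov (2009, Chapter 2). The minimax squared error is at least $cd^2$ in either of two situations. In the first (Le Cam), two parameters at distance $d$ have divergence at most one. In the second (Fano), $M\ge3$ parameters at mutual distance at least $d$ have pairwise divergences at most a small multiple of $\log M$.

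*Accumulated error.* Compare $f^0$ with $g_t=\mathsf O(at/T)f_t^0$, where $a^2=c\min(1,TD)$. By Lemma A.5(ii), the divergence is at most one.

Let $\mathcal T=\{t:f_t^0=\sqrt r\,\iota_1\}$. Every vector in the column space of $F^0$ is constant on $\mathcal T$. The second coordinate of $g_t$ equals $\sqrt r\sin(at/T)$ there. So the second column of the new factor matrix has norm $O(\sqrt T)$ and lies at distance at least $ca\sqrt T$ from that space. The two projections differ by at least $ca$, and hence $\mathcal R\ge c\min(1,TD)$.

*Local error.* By the Varshamov–Gilbert bound, there are $e^{cT}$ vectors $w\in\{0,1\}^{\mathcal T}$ that vanish on a fixed half of $\mathcal T$ and differ pairwise in at least $cT$ places. Set $f_t^w=(1+aw_t)f_t^0$ on $\mathcal T$, and $f_t^w=f_t^0$ elsewhere, with $a^2=c'\min(1,\varepsilon_L^2)$.

For distinct $w,\bar w$ and every real $z$,

$$\sum_{t\in\mathcal T}\{1+aw_t-z(1+a\bar w_t)\}^2\ge cT\{(1-z)^2+(a-2|1-z|)_+^2\}\ge ca^2T.$$

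The other columns vanish on $\mathcal T$, so the projections differ by at least $ca$. By Lemma A.5(i), the divergences are at most $Cc'T$. For small $c'$, Fano's bound gives $\mathcal R\ge c\min(1,\varepsilon_L^2)$.

Since $\psi=\varepsilon_L^2+TD$, the theorem follows. ∎

### A.4 Proof of Theorem 3.1

*Upper bound.* The last $T_*$ dates satisfy the assumptions. Since $\delta_L^2\le\varepsilon_L^2$,

$$\varepsilon_L^2+T_*D+1/T_*\le C\varphi.$$

Let $\Lambda$ be the bound of Theorem 2.1 for this window. By (2.1), $\Lambda\le C(\varphi+N^{4/p}\varphi^2)$. If $\lambda L\ge N^{1+1/p}$, then $\Lambda\le C(\varphi+\varphi^2)$.

Restrict $F$ and $\hat F$ to the regression dates, and put $\beta^*=H'^{-1}\beta$. Outside probability $C\Lambda$, the event $\mathcal E$ holds and $\|\hat F-FH'\|_F^2\le cT_*$. Then $\hat F'\hat F\succeq cT_*I$, and

$$\hat\beta-\beta^*=(\hat F'\hat F)^{-1}\hat F'\{v+(FH'-\hat F)\beta^*\}.$$

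On that event, the mean square of this vector is at most $C(1/T_*+\Lambda)$. Finally,

$$\hat y-\beta'f_T=(\hat\beta-\beta^*)'\hat f_T+\beta^{*\prime}(\hat f_T-Hf_T).$$

Both upper bounds follow because $\hat f_T$ and the loss are bounded.

*Lower bound.* Use the model of Section A.3 with factor path $f^0$, coefficient $\beta=\iota_2$ and standard normal $v_t$. For small $a$, each of the following alternatives changes $\beta'f_T$ by at least $a/2$.

1. Replace $f_T^0$ by $f_T^0+a\iota_2$. The observed outcomes are unaffected, and the divergence is at most $Ca^2/\varepsilon_L^2$.
2. Replace $\beta$ by $\beta+a\iota_1$. The divergence is at most $Ca^2T$.
3. If $T^{-2}\le D\le1$, put $n=\lfloor D^{-1/2}\rfloor$ and rotate $f_t^0$ by $\theta_t=a(t-T+n)_+/n$. The panel contributes at most $Ca^2/(nD)$ to the divergence, and the outcomes at most $Ca^2n$. The total is at most $Ca^2/\sqrt D$.

Le Cam's bound gives risks of order $\min(1,\varepsilon_L^2)$, $1/T$ and $\sqrt D$, respectively. If $D<T^{-2}$, the second bound dominates $\sqrt D$. If $D>1$, the first is already a positive constant. ∎
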